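\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}

\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\tv}{\operatorname{tv}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{lemm}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}

\title{A Cube-Root Law for Dynamic Recurrent Event Models under Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semiparametric estimation is studied in dynamic recurrent event models, without frailties, in which repairs, covariates and censoring may be chosen in response to the past of all the units. The log relative risk is assumed bounded and smooth on a compact parameter set, and the risk sets at different effective ages are required to be of comparable size. With no independence or stationarity assumption, the error of the partial likelihood estimator is shown to be at most of order $(nV^2/\cI^3)^{1/4}$. Here $n$ bounds the number of events, $\cI$ is the observed information, and $V$ measures how much the risk sets and covariates vary with age. The bound is non-asymptotic, uniform in calendar time, and free of the baseline hazard. For bounded $V$ it gives consistency when $\cI/n^{1/3}\to\infty$. In the worst case over designs, neither the rate nor this threshold can be improved by any estimator, even under perfect repair with one time-dependent covariate. If the baseline hazard is bounded away from zero and lies in a H\"older ball of order $b>1$, the threshold falls to $n^{1/(2b+1)}$, and partial likelihood fails to attain it. The usual Gaussian limits are recovered when $V$ is bounded, $\cI$ is of order $n$, and the risk-set averages converge.
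\end{abstract}

\section{Introduction and Background}
\label{sec-intro}

When an event can recur, something is usually done about it. A failed machine is repaired and perhaps run at a lower load, and a patient who relapses is given a new dose. Such decisions draw on all the experience gathered so far, including that of other machines or patients. The resulting event histories are then neither independent nor identically distributed, and there may be only one of them.

The dynamic models of Pe\~na and Hollander \cite{PenHol04} describe interventions through an effective age at which the baseline hazard is evaluated. Semiparametric estimators were proposed in \cite{PenSlaGon07}, and Pe\~na \cite{Pen14} studied their asymptotics for independent and identically distributed (IID) units. The main difficulty in these models is that information arrives in calendar time while risk sets are formed by age. If an age can be visited again, the risk set of an event includes exposure that occurs after the event and may be a response to it. The partial likelihood score is then not a martingale. In particular, the predictability of the risk-set averages that is invoked in \cite{Pen14} is not available in general.

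This difficulty goes back to Cox's modulated renewal process \cite{Cox72}. The standard remedy is to replace the risk-set averages by deterministic limits. It has been carried out for independent units \cite{Gil80,SelSie83,PenStrHol01}, for one long realization under ergodic or mixing conditions \cite{PonTur88,LinFin09} (see also \cite{OakCui94}), and for trials with response-dependent allocation under regularity conditions \cite{LuoXuYin13}. For bandit designs with covariates fixed at entry, Xu, Lu and Song \cite{XuLuSon26} state a confidence ellipsoid with logarithmic squared radius. This parallels the theorem of Lai and Wei \cite{LaiWei82} for linear regression: under arbitrary feedback, least squares is consistent once the smallest eigenvalue of the information matrix outgrows the logarithm of the largest.

This article determines what replaces the Lai--Wei condition in dynamic recurrent event models. We assume a bounded, smooth log relative risk on a compact parameter set, and risk sets of comparable size over the ages analyzed. Let $n$ bound the number of events, let $\cI$ be the observed information, and let $V$ be the variation index defined in (\ref{def-V}). The results are as follows.

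\begin{enumerate}
\item Under any feedback, the partial likelihood estimator satisfies $\cI|\hat\eta-\eta^0|^2\lesssim V\sqrt{n/\cI}$, with exponential tails and uniformly in calendar time (Theorem \ref{theo-upper}). For bounded $V$, it is strongly consistent when $\cI/n^{1/3}\to\infty$.

\item This is the minimax rate over designs, already in the log-linear model with one covariate (Theorem \ref{theo-minimax}). There are perfect repair designs with bounded $V$ whose information is an arbitrarily large multiple of $n^{1/3}$, and for which no estimator is uniformly consistent. For every level of information that diverges and is $o(n)$, there is such a design under which the usual tests reject a true null hypothesis with probability tending to one.

\item Smoothness of the baseline hazard matters for the regression parameter, in contrast with the classical theory. For bounded $V$ and a H\"older ball of order $b$ of hazards bounded away from zero, the threshold is $n^{1/3}$ if $b\le1$ and $n^{1/(2b+1)}$ if $b>1$. The threshold for partial likelihood is $n^{1/3}$ even when the true baseline hazard is constant.
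\end{enumerate}

The exponent has a simple explanation. Divide the age axis into $d$ cells. The estimated hazard in each cell has an error of order $\sqrt{d/n}$, and a covariate that tracks these errors has total variation of order $d^{3/2}n^{-1/2}$. A covariate of bounded variation can therefore track $n^{1/3}$ independent errors, and each one contributes a unit of spurious information.

The upper bounds rest on the fact that the martingale residual, indexed by age, is a conditional expectation of a compensated Poisson process. This is related to Poisson embedding \cite{BreMas96} and to convex concentration inequalities \cite{KleMaPri06}. Entropy bounds for counting process likelihoods appear in \cite{Gee95}, and inequalities with a quadratic offset in \cite{RakSri14}. Our lower bound is in the spirit of the counterexample in \cite{LaiWei82} and of the dimension-dependent lower bounds for adaptive linear regression in \cite{Kha21,Lat23}; see also \cite{Lin23}. The bias it produces is of the kind found by Nickell \cite{Nic81} in dynamic panels.

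Sections \ref{sec-models} and \ref{sec-estimators} describe the models and estimators, and section \ref{sec-prelim} develops the main inequality. Upper bounds are proved in section \ref{sec-consistency} and lower bounds in section \ref{sec-minimax}. Section \ref{sec-distribution} obtains the limit distributions of \cite{Pen14} without independence.

\section{Class of Dynamic Models}
\label{sec-models}

Let $\mathfrak F=\{\mathcal F_s:s\ge0\}$ be a filtration satisfying the usual conditions. It carries the joint history of a finite or countable collection of units, possibly a single one. Unit $i$ has a counting process $N_i^\dagger$ with compensator
\begin{equation}
\label{model}
A_i^\dagger(s)=\int_0^sY_i^\dagger(v)\,\lambda_0[\cE_i(v)]\,\kappa_i(v;\eta^0)\,dv .
\end{equation}
The at-risk indicator $Y_i^\dagger$, the effective age $\cE_i$ and the relative risk $\kappa_i(\cdot;\eta)$ are observable and $\mathfrak F$-predictable. No two units jump together, and $\sum_iN_i^\dagger$ and $\sum_iA_i^\dagger$ are finite at finite times. The unknowns are $\eta^0\in\Gamma\subset\Re^k$ and $\Lambda_0(t)=\int_0^t\lambda_0(w)\,dw$. The models of \cite{PenHol04,Pen14} have $\eta=(\alpha,\beta)$ and
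\[
\kappa_i(s;\eta)=\rho[s,N_i^\dagger(s-);\alpha]\,\psi[\mathbf X_i(s)\beta].
\]
Only ages in $\cT=(0,t^*]$ are analyzed, so $Y_i^\dagger$ is set to zero, and events are not counted, at other ages. We suppose that $0<\Lambda_0(t^*)<\infty$.

The following conditions are in force throughout, with a constant $B\ge1$.
\begin{enumerate}
\item[(A1)] $\Gamma$ is compact and convex, with nonempty interior and diameter at most $B$. The function $\ell_i(s)=\log\kappa_i(s;\cdot)$ belongs to the ball $\mathbb B$ of radius $B$ in $C^3(\Gamma)$. The norm $\|\cdot\|$ of $C^3(\Gamma)$ is the largest supremum norm of the derivatives of orders $0$ to $3$.
\item[(A2)] The time at risk of each unit is a union of disjoint left-open, right-closed intervals, called \emph{spells}. Finitely many spells, over all units, begin in any bounded period. On each spell the effective age is continuous and piecewise continuously differentiable, with positive left derivative.
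\end{enumerate}
Perfect repair, minimal repair and observed imperfect repairs are all allowed. Beyond predictability, nothing is assumed about how ages, covariates, entry and censoring are determined.

We write $C$ and $c$ for positive constants that may change from line to line. Unless otherwise stated, they depend only on $B$ and $k$. Put $\mu=\Lambda_0/\Lambda_0(t^*)$, a probability measure on $\cT$ without atoms. For a function $f$ on $\cT$, let $\tv(f)$ be its total variation, let $\|f\|_{BV}=\|f\|_\infty+\tv(f)$, and let $\|f\|_\mu$ be its $L_2(\mu)$ norm.

\section{Semiparametric Estimators}
\label{sec-estimators}

\subsection{Doubly-Indexed Processes}

Index the spells of all units by $j$. If spell $j$ belongs to unit $i$ and reaches age $w$ at a time $v\le s$, put $y_j(s,w)=1/\cE_i'(v)$ and $\ell_j(w)=\ell_i(v)$. Otherwise put $y_j(s,w)=0$. Define
\[
Y(s,w)=\sum_jy_j(s,w),\qquad S^{(0)}(s,w;\eta)=\sum_jy_j(s,w)e^{\ell_j(w;\eta)} .
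\]
Let $\mathbb Q_{s,w}$ be the distribution on $\mathbb B$ with mass $y_j(s,w)/Y(s,w)$ at $\ell_j(w)$, and let $\mathbb V_{s,w}$ denote variance under it.

For a bounded function $\phi(\ell,w)$ on $\mathbb B\times\cT$, write
\[
N_s\phi=\sum_i\int_0^s\phi(\ell_i(v),\cE_i(v))\,N_i^\dagger(dv).
\]
Define $A_s\phi$ in the same way, and put $M_s=N_s-A_s$. These integrals are defined path by path, so $\phi$ may depend on the whole record. A change of variable on each spell, as in \cite{Pen14}, gives
\begin{equation}
\label{change}
A_s\phi=\int_{\cT}\sum_jy_j(s,w)\,e^{\ell_j(w;\eta^0)}\,\phi(\ell_j(w),w)\,\Lambda_0(dw).
\end{equation}

\subsection{Estimators of $\eta$ and $\Lambda_0$}

The log partial likelihood at time $s$ is
\[
l_P(s;\eta)=N_s\{\ell(\eta)-\log S^{(0)}(s,w;\eta)\},
\]
and $\hat\eta(s)$ is any maximizer over $\Gamma$. The estimator of $\Lambda_0$ is $\hat\Lambda_0(s,t)=\tilde\Lambda_0(s,t;\hat\eta(s))$, where
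\[
\tilde\Lambda_0(s,t;\eta)=N_s\{\one_{(0,t]}(w)/S^{(0)}(s,w;\eta)\}.
\]
These are the estimators of \cite{PenSlaGon07,Pen14}.

\subsection{Summaries of the Record}

Our bounds involve only observable quantities. The number of events is $N(s)=N_s1$. A time $s$ is \emph{balanced} if
\[
0<\sup_{w\in\cT}Y(s,w)\le B\inf_{w\in\cT}Y(s,w)<\infty .
\]
This is a pathwise counterpart of the usual requirement that the limiting at-risk function be bounded away from zero. The \emph{information} is
\[
\cI(s)=\inf_{\eta\ne\eta'}\frac{N_s\{\mathbb V_{s,w}[\ell(\eta)-\ell(\eta')]\}}{|\eta-\eta'|^2}.
\]
For a log-linear relative risk, $\cI(s)$ is the smallest eigenvalue of the observed information matrix at $\eta=0$. It is within a constant factor of that at any $\eta\in\Gamma$. Finally, the \emph{variation index} is
\begin{equation}
\label{def-V}
V(s)=1+\frac{\sum_j\{\tv(y_j(s,\cdot))+\tv(y_j(s,\cdot)\ell_j(\cdot))\}}{\inf_wY(s,w)},
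\end{equation}
where the second variation is taken in the norm of $C^3(\Gamma)$. Suppose, for example, that age runs at unit speed. Then $V(s)$ is bounded if the number of spells is comparable with the size of the risk sets and the average variation of $\ell_i$ within a spell is bounded.

\section{Preliminaries for Asymptotics}
\label{sec-prelim}

For bounded nonrandom $\phi$, the process $\exp\{N_s\phi-A_s(e^\phi-1)\}$ is a nonnegative local martingale. Hence, for $y>0$, with probability at least $1-e^{-y}$,
\begin{equation}
\label{exp0}
N_s\phi\le A_s(e^\phi-1)+y\quad\mbox{for all }s .
\end{equation}
If $|\phi|\le1$, then $e^\phi-1-\phi\le\phi^2$, and (\ref{exp0}) implies
\begin{equation}
\label{exp1}
M_s\phi\le A_s\phi^2+y\quad\mbox{for all }s .
\end{equation}
We need a version of (\ref{exp1}) for functions of age chosen after the data are seen.

For $m\ge1$, let $\sigma_m$ be the infimum of the times $s$ at which $A_s\one_J>m\mu(J)$ for some age interval $J$ with rational endpoints. It is a stopping time, possibly infinite. Since $A_s$ is continuous in $s$, the age marginal of $A_{\sigma_m}$ is at most $m\mu$.

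\begin{prop}
\label{prop-poisson}
On an extension of the probability space there is a Poisson process $\Pi$ on $\cT$, with mean measure $m\mu$, such that for every bounded Borel function $f$ of age,
\[
M_{s\wedge\sigma_m}f=\Ex\{(\Pi-m\mu)f\mid\mathcal F_s\}.
\]
\end{prop}

\begin{proof}
Let $N$ and $A$ denote the age marginals of $N_{\sigma_m}$ and $A_{\sigma_m}$. Given $\mathcal F_\infty$, let $\Pi'$ be a Poisson process with mean measure $m\mu-A$, and put $\Pi=N+\Pi'$. For bounded $f\ge0$,
\[
\Ex e^{-\Pi f}=e^{-m\mu(1-e^{-f})}\,\Ex\exp\{-Nf+A(1-e^{-f})\}.
\]
The last expectation is one, because the corresponding stopped exponential local martingale is bounded by $e^m$. Thus $\Pi$ has the required Laplace functional. Moreover $\Ex\{(\Pi-m\mu)f\mid\mathcal F_\infty\}=M_{\sigma_m}f$, and $M_{s\wedge\sigma_m}f$ is a square-integrable martingale.
\end{proof}

The proposition lets us apply results for independent observations. We use the following three, in which the constants are numerical.
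\begin{enumerate}
\item[(E1)] The monotone functions with values in $[0,1]$ can be covered by $\exp(C/u)$ brackets of $L_2(\mu)$ size $u$ \cite[Theorem 2.7.5]{VaaWel96}.
\item[(E2)] Let $\mathcal G$ be countable, with $\|g\|_\infty\le2$ and $\|g\|_\mu\le\gamma$ for $g\in\mathcal G$. Put $J=\int_0^\gamma\{1+\log N_{[\,]}(u,\mathcal G,L_2(\mu))\}^{1/2}du$. If $w_1,\dots,w_K$ are IID from $\mu$, then \cite[Lemma 3.4.2]{VaaWel96}
\[
\Ex\sup_{g\in\mathcal G}\Big|\sum_{l\le K}\{g(w_l)-\mu g\}\Big|\le C(J\sqrt K+J^2/\gamma^2).
\]
\item[(E3)] For such a class, $Z=\sup_{\mathcal G}|(\Pi-m\mu)g|$ satisfies \cite{Rey03}
\[
\Pr\{Z>2\Ex Z+C(\gamma\sqrt{my}+y)\}\le e^{-y},\qquad y>0.
\]
\end{enumerate}

Every function of bounded variation is a pointwise limit of step functions with rational jump points whose supremum norms and variations are no larger. To see this, take partitions with mesh tending to zero that separate the first $l$ discontinuities at stage $l$. On each cell use a value of the function, taken at one of these discontinuities if the cell contains one. Pathwise bounds therefore need only be checked on step functions.

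\begin{lemm}
\label{lemm-residual}
Let $d\ge1$ and $\gamma=\sqrt{d/m}$, and put
\[
\mathcal G_d=\{g:\ \|g\|_\infty\le2,\ \|g\|_\mu\le\gamma,\ \tv(g)\le2d\gamma\}.
\]
With probability at least $1-e^{-y}$, we have $|M_sg|\le C(d+y)$ for all $s\le\sigma_m$ and $g\in\mathcal G_d$.
\end{lemm}

\begin{proof}
By the preceding remark, followed by a slight shrinking, we may restrict $\mathcal G_d$ to step functions with rational values and jump points. Each member satisfies $\|g\|_\infty\le\gamma+2d\gamma$, so it is a difference of monotone functions with values in $[0,5d\gamma]$. By (E1), $J\le C\gamma\sqrt d$. Condition on the number $K$ of points of $\Pi$ and apply (E2). This gives
\[
\Ex Z\le C(\gamma\sqrt{md}+d)+\gamma\,\Ex|K-m|\le Cd .
\]
Since $m\gamma^2=d$, (E3) yields $\Pr\{Z>C(d+y)\}\le e^{-y}$ for all $y$, and so $\Ex e^{cZ}\le e^{Cd}$. By Proposition \ref{prop-poisson} and Jensen's inequality,
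\[
\exp\Big\{c\sup_g|M_{s\wedge\sigma_m}g|\Big\}\le\Ex(e^{cZ}\mid\mathcal F_s).
\]
Doob's maximal inequality completes the proof.
\end{proof}

Put $g_\eta(\ell)=\ell(\eta)-\ell(\eta^0)$. This is linear in $\ell$, and $|g_\eta(\ell)|\le|\eta-\eta^0|\,\|\ell\|$. The next result takes the place of stochastic integration theory in what follows.

\begin{theo}
\label{theo-master}
Let $0<a\le1$ and $K,m,x\ge1$. With probability at least $1-e^{-x}$, for all $s\le\sigma_m$, all $\eta\in\Gamma$ and all functions $f$ of age with $\|f\|_\infty\le K$ and $\tv(f)<\infty$,
\begin{equation}
\label{master}
|M_s(g_\eta-f)|\le a\,A_s(g_\eta-f)^2+C\{(m\Delta^2)^{1/3}+x\},
\end{equation}
where $\Delta=|\eta-\eta^0|+\|f\|_{BV}$. The constant $C$ depends only on $a$, $K$, $B$ and $k$.
\end{theo}

\begin{proof}
Fix an integer $d\ge1$, put $\gamma=\sqrt{d/m}$, and consider the pairs $(\eta,f)$ with $\Delta\le d\gamma$. By (E1), the class $\{f:\|f\|_\infty\le K,\ \|f\|_{BV}\le d\gamma\}$ contains a $\gamma$-net for $\|\cdot\|_\mu$ with at most $e^{Cd}$ points. The set $\{\eta\in\Gamma:|\eta-\eta^0|\le d\gamma\}$ contains an $m^{-1/2}$-net with at most $(1+2d^{3/2})^k\le e^{Cd}$ points.

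Let $\theta=\min\{a/3,1/(2B+K)\}$ and $y=C_1(d+x)$. If $C_1$ is large enough, then outside an event of probability $2^{-d}e^{-x}$ the following hold for all $s\le\sigma_m$ and all pairs $(\eta_*,f_*)$ of net points, with $\phi_*=g_{\eta_*}-f_*$:
\begin{align*}
|M_s\phi_*|&\le\theta A_s\phi_*^2+y/\theta, & m^{-1/2}|M_s\dot\ell(\eta_*)|&\le Cy,\\
N_s1&\le2m+y, & \sup_{g\in\mathcal G_d}|M_sg|&\le Cy .
\end{align*}
The first three follow from (\ref{exp1}) and a union bound, applied respectively to $\pm\theta\phi_*$, to the coordinates of $\pm\dot\ell(\eta_*)/(B\sqrt m)$, and to the constant $1$. The fourth is Lemma \ref{lemm-residual}.

Given $(\eta,f)$, choose nearest net points and put $\phi=g_\eta-f$. Since $(f-f_*)/K\in\mathcal G_d$, we have $|M_s(f-f_*)|\le Cy$. By Taylor's formula, $g_\eta-g_{\eta_*}$ differs from $(\eta-\eta_*)^{\mathsf T}\dot\ell(\eta_*)$ by at most $B/m$. As $N_s1+A_s1\le3m+y$, this gives $|M_s(g_\eta-g_{\eta_*})|\le Cy$. Finally,
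\[
A_s\phi_*^2\le3A_s\phi^2+3B^2+3m\gamma^2 .
\]
Together these yield $|M_s\phi|\le aA_s\phi^2+C(d+x)$. Take the union of the exceptional events over $d$. For each pair $(\eta,f)$, use the least integer $d\ge\max\{1,(m\Delta^2)^{1/3}\}$, for which $\Delta\le d\gamma$.
\end{proof}

For nonnegative functions there is a one-sided bound with a logarithmic remainder.

\begin{lemm}
\label{lemm-positive}
Let $m,x\ge1$. With probability at least $1-e^{-x}$, for all $s\le\sigma_m$ and all functions $q\ge0$ of age with bounded variation,
\[
N_sq\le2A_sq+C\|q\|_{BV}(\log m+x).
\]
\end{lemm}

\begin{proof}
Divide $\cT$ into $\lceil m\rceil$ intervals of equal $\mu$-measure. Apply (\ref{exp1}), with $y=x+2\log\lceil m\rceil$, to the indicator of each union of consecutive intervals. Any interval $J$ lies in such a union whose measure is larger by at most $2/m$. Hence $N_s\one_J\le2A_s\one_J+4+y$ for all $J$. For a step function $q$, the set $\{q>u\}$ is a disjoint union of intervals, and the integral of their number over $u>0$ is at most $\|q\|_{BV}$. Sum over these intervals and integrate over $u$.
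\end{proof}

\begin{lemm}
\label{lemm-variation}
Let $F:\mathbb B\to\Re$ be bounded by $a$ and Lipschitz with constant $a$. At a balanced time $s$, as functions of $w$,
\[
\tv\{Y(s,w)\mathbb Q_{s,w}F\}\le CaV(s)\inf_wY(s,w),\qquad \tv(\mathbb Q_{s,w}F)\le CaV(s).
\]
\end{lemm}

\begin{proof}
For $y,y'\ge0$ and $\ell,\ell'\in\mathbb B$,
\[
|yF(\ell)-y'F(\ell')|\le a(1+B)|y-y'|+a\|y\ell-y'\ell'\| .
\]
Summing over spells gives the first bound. The second follows from
$\tv(\mathbb QF)\le\{\tv(Y\mathbb QF)+a\tv(Y)\}/\inf Y$.
\end{proof}

\section{Consistency Properties}
\label{sec-consistency}

\subsection{Arbitrary Baseline Hazard}

\begin{theo}
\label{theo-upper}
Assume (A1) and (A2), and let $1\le x\le n$. With probability at least $1-e^{-x}$, at every balanced time $s$ with $N(s)\le n$ and $\cI(s)>0$,
\begin{equation}
\label{upper}
\cI(s)\,|\hat\eta(s)-\eta^0|^2+\{l_P(s;\hat\eta(s))-l_P(s;\eta^0)\}\le C\Big\{V(s)\sqrt{\frac n{\cI(s)}}+x\Big\}.
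\end{equation}
At those of these times for which also $N(s)\ge n/2$,
\begin{equation}
\label{upper-Lambda}
\sup_{t\in\cT}|\hat\Lambda_0(s,t)-\Lambda_0(t)|\le C\Lambda_0(t^*)\Big\{|\hat\eta(s)-\eta^0|+V(s)\sqrt{x/n}\Big\}.
\end{equation}
The constant $C$ depends only on $B$ and $k$.
\end{theo}

\begin{proof}
We discard three events, each of probability at most $e^{-y}$, where $y=x+2\le3n$. Apply (\ref{exp1}) with $\phi=-1/2$ and (\ref{exp0}) with $\phi=10$. For all $s$,
\begin{equation}
\label{counts}
A_s1\le2N(s)+4y,\qquad 10N(s)\le e^{10}A_s1+y .
\end{equation}
Fix a time $s$ as in the statement, with $V(s)<\infty$, and drop it from the notation. By (\ref{change}), the age marginal of $A$ has $\mu$-density $\Lambda_0(t^*)S^{(0)}(w;\eta^0)$. This density varies by a factor of at most $Be^{2B}$, and its integral is at most $14n$. Hence $s\le\sigma_m$ for $m=14Be^{2B}n$. The third event discarded is the exceptional event of Theorem \ref{theo-master}, with this $m$, with $K=4B^2$, with $y$ in place of $x$, and with $a$ chosen below.

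Let $\eta=\hat\eta$ and $\epsilon=|\eta-\eta^0|$. Define
\[
f_\eta(w)=\log\frac{S^{(0)}(w;\eta)}{S^{(0)}(w;\eta^0)}
=\log\Big\{1+\frac{\mathbb Q_w[e^{\ell(\eta^0)}(e^{g_\eta}-1)]}{\mathbb Q_we^{\ell(\eta^0)}}\Big\}.
\]
Then $|f_\eta|\le2B$. The function $e^{\ell(\eta^0)}(e^{g_\eta}-1)$ is bounded by $C\epsilon$ on $\mathbb B$ and is Lipschitz with constant $C\epsilon$. Lemma \ref{lemm-variation} therefore gives $\|f_\eta\|_{BV}\le C\epsilon V$.

Put $\phi=g_\eta-f_\eta$. By (\ref{change}), $A(e^\phi-1)=0$, so that
\begin{equation}
\label{LR}
l_P(\eta)-l_P(\eta^0)=N\phi=M\phi-A(e^\phi-1-\phi).
\end{equation}
Choose $a$ such that $e^u-1-u\ge2au^2$ for $|u|\le4B$, and let $D=(nV^2\epsilon^2)^{1/3}+x$. Theorem \ref{theo-master} gives
\begin{equation}
\label{basic}
\{l_P(\eta)-l_P(\eta^0)\}+aA\phi^2\le CD .
\end{equation}
Both terms on the left are nonnegative.

We next pass from $A\phi^2$ to the observed information. Let $q(w)=\mathbb V_wg_\eta$. Then $0\le q\le4B^2$, and by Lemma \ref{lemm-variation},
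\begin{equation}
\label{q-var}
\|q\|_{BV}\le C\epsilon^2V\le C\epsilon V .
\end{equation}
Since $\phi-g_\eta$ depends only on age, $q(w)\le\mathbb Q_w\phi^2(\cdot,w)$. Hence $Aq\le e^{2B}A\phi^2$. Apply (\ref{master}) to the pair $(\eta^0,q)$ to obtain
\[
\cI\epsilon^2\le Nq\le Aq+aAq^2+CD\le CD .
\]
Write $u=\cI\epsilon^2$ and $d=V\sqrt{n/\cI}$, so that $D=(d^2u)^{1/3}+x$. With (\ref{basic}) and Young's inequality,
\[
u+\{l_P(\eta)-l_P(\eta^0)\}\le CD\le u/2+C(d+x).
\]
This proves (\ref{upper}).

Now suppose $N(s)\ge n/2$. The second inequality in (\ref{counts}) gives $A1\ge cn$, and so $\Lambda_0(t^*)\inf_wS^{(0)}(w;\eta^0)\ge cn$. Let $h_t=\one_{(0,t]}/S^{(0)}(\cdot;\eta^0)$. By (\ref{change}) and Lemma \ref{lemm-variation},
\[
\tilde\Lambda_0(t;\eta^0)-\Lambda_0(t)=Mh_t,\qquad\|h_t\|_{BV}\le C\Lambda_0(t^*)V/n .
\]
Applying (\ref{master}) to $\eta^0$ and $f=\sqrt{x/m}\,h_t/\|h_t\|_{BV}$ shows that $|Mh_t|\le C\|h_t\|_{BV}\sqrt{mx}$. Finally, $\tilde\Lambda_0(t^*;\eta^0)\le C\Lambda_0(t^*)$, and replacing $\eta^0$ by $\hat\eta$ multiplies $\tilde\Lambda_0$ by a factor between $e^{-B\epsilon}$ and $e^{B\epsilon}$. This proves (\ref{upper-Lambda}).
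\end{proof}

\begin{coro}
\label{coro-strong}
Consider the event on which $N(s)\to\infty$, all large $s$ are balanced, and
\[
\frac{\cI(s)}{\{N(s)V(s)^2\}^{1/3}}\longrightarrow\infty\qquad(s\to\infty).
\]
Almost surely on this event, $\hat\eta(s)\to\eta^0$. If in addition $V(s)$ is eventually bounded, then $\hat\Lambda_0(s,\cdot)\to\Lambda_0$ uniformly on $\cT$.
\end{coro}

\begin{proof}
Apply Theorem \ref{theo-upper} with $n=2^r$ and $x=2\log r$, $r\ge2$. By the Borel--Cantelli lemma, eventually
\[
|\hat\eta-\eta^0|^2\le C\{(NV^2/\cI^3)^{1/2}+(\log\log N)/\cI\},
\]
which tends to zero. The second assertion follows from (\ref{upper-Lambda}).
\end{proof}

\subsection{Smooth Baseline Hazard}

Let $t^*=1$. For $b>0$, let $\mathcal C_b$ be the class of hazard rates with $1/2\le\lambda\le2$ whose H\"older norm of order $b$ is at most $2$. This class contains a $\gamma$-net for the supremum norm with at most $\exp(C_b\gamma^{-1/b})$ points \cite[Theorem 2.7.1]{VaaWel96}. Taking $\gamma=n^{-b/(2b+1)}$, fix a $\gamma$-net $\Theta_n$ of $\Gamma\times\mathcal C_b$ with $\log|\Theta_n|\le Cn^{1/(2b+1)}$. Let $(\check\eta(s),\check\lambda)$ maximize over $\Theta_n$ the full log likelihood
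\[
L_s(\eta,\lambda)=N_s\{\ell(\eta)+\log\lambda(w)\}-\int_0^1S^{(0)}(s,w;\eta)\lambda(w)\,dw .
\]

\begin{theo}
\label{theo-smooth}
Assume (A1), (A2) and $\lambda_0\in\mathcal C_b$, and let $1\le x\le n$. There is a constant $C$, depending only on $b$, $B$ and $k$, such that with probability at least $1-e^{-x}$,
\[
\cI(s)\,|\check\eta(s)-\eta^0|^2\le C\{n^{1/(2b+1)}+x\}
\]
at every balanced time with $N(s)\le n$ and $\cI(s)\ge CV(s)(\log n+x)$.
\end{theo}

\begin{proof}
Put $d=n^{1/(2b+1)}=n\gamma^2$. As before, we may assume $s\le\sigma_m$ with $m=Cn$. For $\vartheta=(\eta,\lambda)$ let $\phi_\vartheta=g_\eta+\log(\lambda/\lambda_0)$, which is uniformly bounded. Then
\[
L_s(\vartheta)-L_s(\eta^0,\lambda_0)=M_s\phi_\vartheta-A_s(e^{\phi_\vartheta}-1-\phi_\vartheta).
\]
Apply (\ref{exp1}) to small multiples of $\pm\phi_\vartheta$. Outside an event of probability $e^{-x-2}$, for all $s$ and all $\vartheta\in\Theta_n$, this difference lies between
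\[
-CA_s\phi_\vartheta^2-C(d+x)\quad\mbox{and}\quad-cA_s\phi_\vartheta^2+C(d+x).
\]
At the net point nearest the truth, $A_s\phi_\vartheta^2\le Cm\gamma^2\le Cd$. Hence $A_s\phi_\vartheta^2\le C(d+x)$ at the maximizer.

Let $\epsilon=|\check\eta-\eta^0|$ and $q=\mathbb V_{s,w}g_{\check\eta}$. Again $A_sq\le e^{2B}A_s\phi_\vartheta^2$. Lemma \ref{lemm-positive} and the first bound in (\ref{q-var}) give
\[
\cI\epsilon^2\le N_sq\le C(d+x)+C\epsilon^2V(\log n+x).
\]
Under the stated condition on $\cI$, the last term is at most $\cI\epsilon^2/2$.
\end{proof}

\section{Minimax Properties}
\label{sec-minimax}

In this section $t^*=1$, $B=3$, $\Gamma=[-1,1]$, and $\kappa_i(s;\eta)=\exp\{\eta X_i(s)\}$ with $|X_i|\le1$. A \emph{design} is a rule, not involving the parameters, that produces the processes $(Y_i^\dagger,\cE_i,X_i)$ and a finite stopping time $\sigma$ from the observed past. Let
\[
G_n=\{\sigma\mbox{ is balanced},\ N(\sigma)\le n,\ V(\sigma)\le v_n,\ \cI(\sigma)\ge I_n\}.
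\]
Write $\mathcal C_0$ for the class of all baseline hazard rates. For $b\ge0$, define
\[
\mathcal R_n(r)=\sup_{\rm designs}\ \inf_T\ \sup_{(\eta,\lambda)\in\Gamma\times\mathcal C_b}\Pr_{\eta,\lambda}\big(G_n\cap\{|T-\eta|\ge r\}\big).
\]
The infimum is over all estimators, and they may use full knowledge of the design.

\begin{theo}
\label{theo-minimax}
There is a numerical constant $c_0\in(0,1)$ for which the following holds. Let $b\ge0$, $v_n\ge8$ and $0<I_n\le c_0n$. Suppose that
\[
d_n=\min\big\{v_n\sqrt{n/I_n},\ n^{1/(2b+1)},\ I_n\big\}
\]
satisfies $d_n\to\infty$ and $d_n/n\to0$. If $b>0$, suppose also that $I_n/(v_n\log n)\to\infty$.
\begin{itemize}
\item[(a)] There are constants $c$ and $C$, depending only on $b$, such that
\[
\mathcal R_n\big(C\sqrt{d_n/I_n}\big)\to0,\qquad\liminf_{n\to\infty}\mathcal R_n\big(c\sqrt{d_n/I_n}\big)\ge\tfrac12 .
\]
The lower bound holds for a design with a single unit under perfect repair.
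\item[(b)] Take $b=0$, and let the true parameters in that design be $\eta^0=0$ and $\lambda_0\equiv1$. With probability tending to one, $G_n$ occurs, $\hat\eta\ge c\sqrt{d_n/I_n}$, and the Wald, score and partial likelihood ratio statistics for $\eta=0$ all exceed $cd_n$.
\end{itemize}
\end{theo}

For bounded $v_n$ and $b\le1$, the minimax rate is thus $\min\{1,(n/I_n^3)^{1/4}\}$, and partial likelihood attains it. For $b>1$ and $n^{1/(2b+1)}\ll I_n\le n^{1/3}$, the design in (b) makes $\hat\eta$ inconsistent, while $\check\eta$ is consistent on the same data.

\subsection{A Self-Tuning Design}

Fix a nonzero, infinitely differentiable, unimodal function $\chi$ with values in $[0,1]$ and support in $(0,1)$. Divide $(0,1]$ into $d$ equal cells and put $\chi_p(w)=\chi(dw-p+1)$, $p=1,\dots,d$. Define $\gamma>0$ by
\[
n\gamma^2\int\chi_p^2(w)\,dw=1,
\]
so that $\gamma^2$ is a constant multiple of $d/n$. Let $2\gamma\le\delta\le1$. For $\zeta\in\{-1,1\}^d$, put
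\[
\lambda_\zeta=1+\gamma\sum_p\zeta_p\chi_p .
\]

A unit is renewed whenever it fails or reaches age $1$, and it is observed for $n$ lifetimes. Equivalently, $n$ subjects enter a survival study one after another. The operator works with the model in which $\eta=\delta$ and $\lambda_0=\lambda_\zeta$, with $\zeta$ uniformly distributed. Before lifetime $j$, the operator computes the posterior mean $\bar\lambda_j$ of $\lambda_\zeta$ and sets the covariate at age $w$ to
\[
X_j(w)=-\delta^{-1}\log\bar\lambda_j(w).
\]
The load is thus lowered at ages that appear dangerous, so as to hold the predicted failure rate at one. Note that
\begin{equation}
\label{X-bounds}
\|X_j\|_\infty\le2\gamma/\delta\le1,\qquad\tv(X_j)\le4d\gamma/\delta .
\end{equation}

Let $\Pr_0$ be the law of the data under $\eta=0$ and $\lambda_0\equiv1$. Let $\bar\Pr$ be the average over $\zeta$ of the laws under $(\delta,\lambda_\zeta)$. Let $U$ be the partial likelihood score at $\eta=0$ and $\cI$ the information, both at the end of the study.

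\begin{prop}
\label{prop-design}
Suppose that $d\to\infty$ and $d/n\to0$. Then:
\begin{itemize}
\item[(i)] the total variation distance between $\Pr_0$ and $\bar\Pr$ tends to zero;
\item[(ii)] there are numerical constants $a_1,a_2>0$ such that $\delta U/d\to a_1$ and $\delta^2\cI/d\to a_2$ in $\Pr_0$-probability.
\end{itemize}
\end{prop}

\begin{proof}
(i) In the operator's model, the likelihood is a product of factors that each involve one $\zeta_p$. Before lifetime $j$, the $\zeta_p$ are therefore independent under the posterior. Call their means $r_p$. Given $\zeta$ and the past, the next failure is the first point, if any, of a Poisson process on $(0,1]$ with rate $1+u_\zeta$, where
\[
u_\zeta=\gamma\sum_p(\zeta_p-r_p)\chi_p/\bar\lambda_j .
\]
The likelihood ratio of the posterior mixture of these processes to the unit-rate process has second moment $\Ex\exp\int u_\zeta u_{\zeta'}\,dw$, where $\zeta$ and $\zeta'$ are independent posterior draws. Since $\bar\lambda_j\ge1/2$, the exponent is a sum of $d$ independent centered terms, each bounded by $16/n$. By Hoeffding's lemma, the second moment is at most $\exp(128d/n^2)$. Observing only the first point cannot increase it. Conditioning successively on the $n$ lifetimes gives
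\[
\Ex_0(d\bar\Pr/d\Pr_0)^2\le\exp(128d/n)\to1,
\]
which proves (i).

(ii) Under $\Pr_0$ the lifetimes $T_j$ are IID standard exponential variables, censored at $1$. Let $N_j$, $Y_j$ and $M_j(dw)=N_j(dw)-Y_j(w)dw$ be their counting, at-risk and residual processes in age. Let $N$, $Y$ and $M$ be the sums over $j$. With probability tending to one, $Y(1)\ge n/3$. With $\bar X(w)$ the mean of the covariate over the risk set,
\[
U=\sum_j\int(X_j-\bar X)\,dM_j,\qquad\cI=\int\mathbb V_wX\,N(dw).
\]

\emph{Step 1: reduction to cells.} Let $n_p$ be the number of lifetimes that enter cell $p$, and $K_p$ the number that fail in it. Let $U_p$ and $\cI_p$ be the contributions of cell $p$ to these two integrals, except that the mean and variance are taken over all $n_p$ entrants. Write $\tilde X$ for this mean. On the cell,
\[
\bar X(w)-\tilde X(w)=-\frac1{Y(w)}\sum_{j\ {\rm entering}}\one\{T_j<w\}\{X_j(w)-\tilde X(w)\}.
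\]
When $Y(1)\ge n/3$, this function has $BV$ norm at most $C\gamma K_p/(\delta n)$ on the cell, and the two variances differ by at most $C\gamma^2K_p/(\delta^2n)$. Let $M_p^*$ be the supremum of $|M(J)|$ over intervals $J$ in the cell. Summation by parts gives
\[
\delta\Big|U-\sum_pU_p\Big|\le\frac{C\gamma}n\sum_pK_pM_p^*,\qquad
\delta^2\Big|\cI-\sum_p\cI_p\Big|\le\frac{C\gamma^2}n\sum_pK_p^2 .
\]
We have $\Ex_0K_p^2\le2(n/d)^2$. Under $\Pr_0$, $M$ is a martingale in age, so Doob's inequality gives $\Ex_0(M_p^*)^2\le Cn/d$. Both right sides therefore have bounded expectation, and they are $o_p(d)$.

\emph{Step 2: one cell.} Fix $p$ and condition on the exposures and failures at ages below cell $p$. Number the entrants $l=1,\dots,n_p$ in calendar order. Their residual lifetimes are IID exponential. Let $R_l=\tanh H_l$ be the posterior mean of $\zeta_p$ after $l$ of them. Then $H_0=0$, and Bayes' formula gives
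\begin{equation}
\label{filter}
H_l-H_{l-1}=\int\operatorname{artanh}(\gamma\chi_p)\,dN_l-\int\frac{\gamma\chi_pY_l}{1+\gamma\chi_pR_{l-1}}\,dw .
\end{equation}
This recursion involves only data from the cell. Hence the conditional law of $(U_p,\cI_p)$ depends only on $n_p$.

The variables $\xi_l=\gamma\int\chi_p\,dM_l$ are IID, centered and bounded by $\gamma$, with variance between $e^{-1/d}/n$ and $1/n$. Let $W_l=\xi_1+\dots+\xi_l$. Expand (\ref{filter}) in $\gamma$, noting that $\gamma^2\int\chi_p^2Y_l\,dw=1/n$ unless entrant $l$ fails in the cell. We obtain
\[
H_l=W_l+\frac1n\sum_{0\le u<l}\tanh H_u+e_l,\qquad\max_l|e_l|\le\frac{K_p}n+C(\gamma^3K_p+\gamma).
\]
The error bound has conditional mean $O(1/d+\gamma)$, which tends to zero. Suppose that $n_p/n\to t\in(0,1]$. By Donsker's theorem for triangular arrays and Gronwall's inequality, $(W_l,H_l)$, on the time scale $l/n$, converges weakly to $(W,H)$. Here $W$ is Brownian motion and $dH=\tanh H\,du+dW$. By It\^o's formula, $R=\tanh H$ satisfies
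\begin{equation}
\label{sde}
dR=(1-R^2)\,dW,\qquad R(0)=0 .
\end{equation}

On the cell,
\[
\delta X_l=-\gamma\chi_pR_{l-1}+\tfrac12\gamma^2\chi_p^2R_{l-1}^2+O(\gamma^3\chi_p^2).
\]
Let bars denote averages of $R_{l-1}$ and $R_{l-1}^2$ over $l\le n_p$. Put $Q=\gamma^2\int\chi_p^2\,dN$, which has conditional mean $n_p/n+O(1/d)$ and variance at most $\gamma^2$. Then
\begin{align*}
\delta U_p&=\overline R\,W_{n_p}-\sum_lR_{l-1}\xi_l+O_{L_2}(\gamma),\\
\delta^2\cI_p&=\{\overline{R^2}-(\overline R)^2+O(\gamma)\}\,Q .
\end{align*}
In the first line, the quadratic term of the expansion contributes at most $\gamma$ in $L_2$, because the IID centered variables $\gamma^2\int\chi_p^2\,dM_l$ have variance at most $\gamma^2/n$. The cubic term contributes at most $C\gamma(Q+1)$.

It follows that $\delta U_p$ and $\delta^2\cI_p$ have uniformly bounded conditional second moments. The sum $\sum_lR_{l-1}\xi_l$ has mean zero. By uniform integrability, when $n_p/n\to t$ the two conditional means converge to
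\begin{align*}
a_1(t)&=\frac1t\,\Ex\Big\{W(t)\int_0^tR\,du\Big\}=\frac1t\int_0^t\!\!\int_0^u\Ex\{1-R(v)^2\}\,dv\,du,\\
a_2(t)&=\Ex\Big\{\int_0^tR^2\,du-\frac1t\Big(\int_0^tR\,du\Big)^2\Big\},
\end{align*}
where (\ref{sde}) was used. Both functions are continuous. They are positive because $|R|<1$ and $R$ is not constant. Since convergence holds along every sequence with $n_p/n\to t$, it is uniform over $1/3\le n_p/n\le1$.

\emph{Step 3: summation.} After centering at their conditional means, $\delta U_p$ and $\delta^2\cI_p$ are martingale differences in $p$ with bounded variances. Their sums are thus $O_p(\sqrt d)$. By the Glivenko--Cantelli theorem, $\max_p|n_p/n-e^{-(p-1)/d}|\to0$ in probability. Assertion (ii) follows, with $a_r=\int_0^1a_r(e^{-w})\,dw$ for $r=1,2$.
\end{proof}

\subsection{Proof of Theorem \ref{theo-minimax}}

\begin{proof}
For the upper bound take $x=\min(d_n,\log n)$, which tends to infinity. If the minimum defining $d_n$ is its first term, use $\hat\eta$ and Theorem \ref{theo-upper}. If it is the second, then $b>0$, and we use $\check\eta$ and Theorem \ref{theo-smooth}. If it is the third, use $T=0$.

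For the lower bound, use the self-tuning design with
\[
d=\lfloor c_1d_n\rfloor,\qquad\delta^2=a_2d/(2I_n),
\]
where $c_1$ is a small constant. We check the requirements in turn.
\begin{itemize}
\item We have $\gamma/\delta=C\sqrt{I_n/n}$, with $C$ numerical. Thus $2\gamma\le\delta$ if $c_0$ is small.
\item Since $d_n\le I_n$, a small $c_1$ ensures $\delta\le\min\{1,a_2/(2a_1)\}$.
\item For $b>0$, the H\"older norm of $\lambda_\zeta-1$ is at most $C_b\gamma d^b\le C_b'c_1^{b+1/2}$. Thus $\lambda_\zeta\in\mathcal C_b$ if $c_1$ is small.
\item Always $N(\sigma)\le n$. If $Y(1)\ge n/3$, then $\sigma$ is balanced, and (\ref{X-bounds}) gives
\[
V(\sigma)\le7+12d\gamma/\delta\le7+Cc_1v_n\le v_n
\]
for small $c_1$.
\item By Proposition \ref{prop-design}(ii), $\cI/I_n\to2$ in $\Pr_0$-probability.
\end{itemize}
Therefore $\Pr_0(G_n)\to1$. By Proposition \ref{prop-design}(i), uniformly over estimators $T$,
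\[
\Pr_0(G_n,\,|T|\ge\delta/2)+\bar\Pr(G_n,\,|T-\delta|\ge\delta/2)\ge\Pr_0(G_n)-o(1).
\]
Since $\bar\Pr$ is a mixture of laws in the model and $\delta/2\ge c\sqrt{d_n/I_n}$, this proves (a).

For (b), note that $-\ddot l_P(\eta)/\cI$ lies between $e^{-4\gamma|\eta|/\delta}$ and $e^{4\gamma|\eta|/\delta}$, by (\ref{X-bounds}). Since $\gamma\to0$, Proposition \ref{prop-design}(ii) gives
\[
d^{-1}\{l_P(u\delta)-l_P(0)\}\longrightarrow a_1u-a_2u^2/2
\]
in $\Pr_0$-probability, uniformly for $|u|\le2a_1/a_2$. As $l_P$ is concave, $\hat\eta/\delta\to a_1/a_2$. Each of $\cI\hat\eta^2$, $U^2/\cI$ and $2\{l_P(\hat\eta)-l_P(0)\}$, divided by $d$, then converges to $a_1^2/a_2>0$.
\end{proof}

\section{Distributional Properties}
\label{sec-distribution}

In the self-tuning design $\cI/I_n$ converges to a constant, and yet the usual tests fail. Stability of the information, which yields asymptotic normality in linear regression \cite{LaiWei82}, is therefore not enough here. We close with conditions that are sufficient.

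Consider a sequence of studies with the same $\eta^0$, $\Lambda_0$, $\Gamma$ and $B$, stopped at finite stopping times $s_n$. Let $\eta^0$ be interior to $\Gamma$, and put
\[
S^{(r)}(w)=\sum_jy_j(s_n,w)\,e^{\ell_j(w;\eta^0)}\,\dot\ell_j(w;\eta^0)^{\otimes r},\qquad r=0,1,2 .
\]
\begin{enumerate}
\item[(C1)] With probability tending to one, $s_n$ is balanced, $V(s_n)\le B$ and $\cI(s_n)\ge n/B$.
\item[(C2)] For each $w$ and $r$, $S^{(r)}(w)/n$ converges in probability to a nonrandom $s^{(r)}(w)$, with $s^{(0)}(w)>0$. With $z=s^{(1)}/s^{(0)}$, the matrix $\Sigma=\int_{\cT}(s^{(2)}-s^{(0)}z^{\otimes2})\,d\Lambda_0$ is positive definite.
\end{enumerate}

\begin{theo}
\label{theo-normal}
Under (A1), (A2), (C1) and (C2), jointly in $\Re^k\times D[0,t^*]$,
\begin{align*}
\sqrt n\{\hat\eta(s_n)-\eta^0\}&\Rightarrow\Sigma^{-1}Z_1,\\
\sqrt n\{\hat\Lambda_0(s_n,t)-\Lambda_0(t)\}&\Rightarrow Z_2(t)-\Big(\int_0^tz\,d\Lambda_0\Big)^{\mathsf T}\Sigma^{-1}Z_1 .
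\end{align*}
Here $Z_1\sim N(0,\Sigma)$, and $Z_2$ is an independent centered Gaussian process with covariance $\int_0^{t_1\wedge t_2}d\Lambda_0/s^{(0)}$.
\end{theo}

\begin{proof}
We drop $s_n$ from the notation and let constants depend on the limits in (C2). With probability tending to one, balance and (C2) give $cn\le S^{(0)}\le Cn$ on $\cT$. Then $s_n\le\sigma_m$ with $m=Cn$, and by (\ref{exp1}) we may also assume $N1\le Cn$. Theorem \ref{theo-upper} yields $\hat\eta-\eta^0=O_p(n^{-1/2})$.

By Lemma \ref{lemm-variation}, the functions $S^{(r)}/n$ have $BV$ norms at most $C$ with probability tending to one. The same bound then holds for their limits. By bounded convergence and Fubini's theorem, the convergence in (C2) also holds in $L_2(\mu)$, in probability.

Fix $u\ge1$ and apply (\ref{master}) to $\eta^0$ and $f=uh/\sqrt n$. With probability at least $1-e^{-x}-o(1)$, for all $h$ in a fixed $BV$ ball,
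\begin{equation}
\label{equi}
n^{-1/2}|Mh|\le C\{u\|h\|_\mu^2+u^{-1/3}+x/u\}.
\end{equation}
Thus $n^{-1/2}Mh$ is $O_p(1)$ uniformly on the ball. Since $u$ is arbitrary, it is $o_p(1)$ uniformly over those $h$ with $\|h\|_\mu\le\epsilon_n$, for any $\epsilon_n\to0$.

Let $\eta=\eta^0+v/\sqrt n$ with $v$ bounded. The function $\phi$ in (\ref{LR}) has the expansion
\[
\phi=n^{-1/2}v^{\mathsf T}(\dot\ell-\dot f)+(2n)^{-1}v^{\mathsf T}(\ddot\ell-\ddot f)v+O(n^{-3/2}),
\]
with derivatives taken at $\eta^0$. Here $\dot f=S^{(1)}/S^{(0)}$, and $\dot f$ and $\ddot f$ have bounded $BV$ norms by Lemma \ref{lemm-variation}. By (\ref{exp1}), $M\ddot\ell=O_p(\sqrt n)$. By (\ref{equi}), $M\ddot f=O_p(\sqrt n)$ and $M(\dot f-z)=o_p(\sqrt n)$. Hence, uniformly for bounded $v$,
\[
l_P(\eta)-l_P(\eta^0)=v^{\mathsf T}Z_{1n}-\tfrac12v^{\mathsf T}\Sigma v+o_p(1),\qquad Z_{1n}=n^{-1/2}M(\dot\ell-z).
\]
As $Z_{1n}=O_p(1)$, it follows that $\sqrt n(\hat\eta-\eta^0)=\Sigma^{-1}Z_{1n}+o_p(1)$.

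Next expand $1/S^{(0)}(w;\hat\eta)$ about $\eta^0$ and use (\ref{change}) and (\ref{equi}). Uniformly in $t$,
\[
\sqrt n\{\hat\Lambda_0(t)-\Lambda_0(t)\}=Z_{2n}(t)-\sqrt n(\hat\eta-\eta^0)^{\mathsf T}\int_0^tz\,d\Lambda_0+o_p(1),
\]
where $Z_{2n}(t)=n^{-1/2}M(\one_{(0,t]}/s^{(0)})$.

The integrands of $Z_{1n}$ and $Z_{2n}(t)$ are nonrandom functions of $(\ell,w)$. These variables are therefore terminal values of local martingales in calendar time, with jumps of order $n^{-1/2}$. By (\ref{change}) and (C2), their predictable covariations converge to the stated covariances. The cross terms vanish in the limit because $s^{(1)}-zs^{(0)}=0$. Rebolledo's theorem \cite[Theorem II.5.1]{ABGK93} gives convergence of the finite-dimensional distributions. Tightness of $Z_{2n}$ follows from (\ref{equi}) with $h=\one_{(t_1,t_2]}/s^{(0)}$.
\end{proof}

These are the limits given in \cite{Pen14} for IID units. Under (C1) and (C2) they hold equally for one system followed for a long time, or for a fleet managed as a whole, with no mixing assumption.

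The lower bounds describe the worst case over designs and use a covariate that changes with age. They do not say that every adaptive rule is harmful. The constants in the upper bounds have not been evaluated, which would be needed before using (\ref{upper}) as a numerical confidence region. The results do not cover frailties, unobserved effective ages, or ages at which the risk sets are comparatively thin.

\end{document}
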